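\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\mech}{\texttt{\textup{UPBReD}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{One Norm for Contributions and Parameters:\\
A Short Convergence Proof for Strategic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the clients in federated learning are strategic, the amount of data they
contribute changes while the model is being trained. Doshi, Ghosh, and Nath proved
that their mechanism \mech{}, which updates both at once, converges geometrically
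to a Nash equilibrium paired with the model that is optimal for it. We give a
one-page proof of this theorem, with the same hypotheses, step sizes, and
constants. A pointwise bound on one Jacobian shows that a round of the mechanism
is a contraction, once each block of variables is measured in units of its own
step size. A sign argument on an interval then gives both the equilibrium property
and the bound on the distance to best responses, without variational inequalities.
Beyond calculus, the proof uses only Banach's fixed-point theorem. It also shows
that the limit is unique, and it improves the constant in the best-response bound.
\end{abstract}

\section{Introduction}

In federated learning (FL), agents keep their data and help a center train a common
model~\cite{mcmahan}. An agent who pays for each sample will decide how much data
to use by looking at the current model and at the other agents' contributions. The
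best model depends in turn on those decisions. Training and strategic adjustment
therefore form a feedback loop, and the loop need not settle.

Doshi, Ghosh, and Nath~\cite{doshi} study this loop through a mechanism called
Updated Parameter Best Response Dynamics (\mech{}). Their main
result~\cite[Theorem~1]{doshi} says that it settles at a geometric rate when the
curvature of the payoffs outweighs the coupling between the model and the
contributions. Their proof, the only one we know of, has nine steps and three
auxiliary lemmas. We ask:

\smallskip\noindent
{\em ``Can the convergence of \mech{} be read directly from its update rule, with
no loss in the step sizes or the rate?''}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{l|>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Task & Proof in \cite[Appendix A.1]{doshi} & Proof in this paper\\
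\midrule
Geometric decay & Two-leg paths, four averaged matrices, an averaging lemma, two
coupled recurrences & One pointwise Jacobian bound, \eqref{eq:jacobian}\\
Convergence & Summable increments and continuity of the residuals & Banach's theorem\\
Best-response bound & A lemma combining two variational inequalities, strong
monotonicity, and Lipschitz continuity & A minimum of two numbers, \eqref{eq:min}\\
Nash property & A lemma based on the variational description of projections
& The best-response bound at $g=0$\\
\bottomrule
\end{tabularx}
\caption{\textbf{The two proofs of Theorem~\ref{thm:main}, task by task.}}
\label{tab:comparison}
\end{table}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{One contraction.} The sum of residuals tracked in~\cite{doshi} is
the length of one step in the norm $\|w\|_2/\eta+\|s\|_2/\gamma$, where $\eta$ and
$\gamma$ are the step sizes of the model $w$ and the contributions $s$. In this
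norm we can bound the Jacobian of the unclipped update at each point, before
integrating. No averaged matrices arise, and the whole update map is a contraction.

\item \textbf{Equilibrium without variational inequalities.} An agent's clipped
step points toward its best response, and its length is at least a fixed fraction
of the distance to it. This observation replaces both equilibrium lemmas
of~\cite{doshi}.

\item \textbf{Stronger conclusions from the same argument.} The limit depends on
neither the initial point nor the admissible step sizes. With at least two agents,
the constant $(1+\gamma L)/\lambda$ in the best-response bound improves to
$1/\lambda$, which is attained (Corollary~\ref{cor:extra} and
Example~\ref{ex:norm}).
\end{itemize}
Table~\ref{tab:comparison} lists what is removed. The results of~\cite{doshi} on
payments and truthfulness have their own proofs, which we do not revisit.

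\subsection{Related work}

\paragraph{Contribution dynamics.} The model and the theorem are due
to~\cite{doshi}. We also retain three ingredients of their proof: the sum of
residuals as the measure of progress, the standard estimate~\eqref{eq:diagonal},
and the algebra relating the step sizes to the rate. Everything we use is derived
again below. Their work builds on Murhekar et al.~\cite{murhekar}, whose dynamics
involve only the contributions. Maleki, Raghavan, and Yousefian~\cite{maleki} use a
Euclidean contraction for a strongly monotone participation game, in which the
payoffs do not depend on the model being trained.

\paragraph{Contractions in weighted norms.} Analyzing projected iterations as
contractions, weighting blocks of variables, and checking contraction on the
Jacobian are classical techniques~\cite{bertsekas,facchinei,lohmiller}. For games,
Sharma~\cite{sharma} constructs weighted Euclidean norms in which the
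pseudo-gradient is strongly monotone, and derives a range for a single step size
from the resulting constants. We use a weighted sum of norms, which yields the two
step-size ranges and the rate of~\cite{doshi} directly.

\paragraph{Error bounds.} Bounds of the form $(1+\gamma L)/\lambda$ times a
projection residual go back to Pang~\cite{pang}; see also~\cite{facchinei}. Pham
and Bui~\cite{pham} showed that in one variable an upper error bound needs no
Lipschitz constant. Step~2 of our proof is an elementary bound of that kind. We
claim no new general tool: our contribution is the short route to the theorem
of~\cite{doshi}.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the set of agents. Agent $i$ picks a contribution
$s_i\in S_i=[s_i^{\min},s_i^{\max}]$, and the center holds a parameter $w\in\R^m$.
Put $S=\prod_i S_i$. A \emph{state} is a point $\theta=(w,s)$ of the closed convex
set $X=\R^m\times S$. Agent $i$ has valuation $v_i(w,s)$, effective cost $z_i(s)$,
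and utility $u_i=v_i-z_i$. As in~\cite{doshi}, these functions are twice
continuously differentiable. The center's objective is $V=\frac1n\sum_i v_i$.

\begin{definition}[Equilibrium pair]
A profile $s\in S$ is a \emph{pure strategy Nash equilibrium} (PSNE) at $w$ if each
$s_i$ maximizes $u_i(w,\cdot,s_{-i})$ on $S_i$. If, in addition, $w$ maximizes
$V(\cdot,s)$, we call $(w,s)$ an \emph{equilibrium pair}.
\end{definition}

\paragraph{The dynamics.} Let $F=(\partial u_i/\partial s_i)_{i\in N}$ be the vector
of marginal utilities, and let $\Pi_S$ clip each coordinate to its interval $S_i$.
For step sizes $\gamma,\eta>0$, define the \emph{residuals}
\[
  g(w,s)=\frac{\Pi_S\big(s+\gamma F(w,s)\big)-s}{\gamma},
  \qquad
  \tilde g(w,s)=\nabla_wV(w,s).
\]
The first is written $g(w,s,\mu)$ in~\cite{doshi}, where $\mu$ is the correction
caused by clipping. \mech{} is the iteration $\theta^{t+1}=\Phi(\theta^t)$ of the map
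\begin{equation}\label{eq:update}
  \Phi:X\to X,\qquad
  \Phi(w,s)=\big(w+\eta\,\tilde g(w,s),\ s+\gamma\,g(w,s)\big).
\end{equation}

\paragraph{Banach's theorem~\cite{banach}.} Suppose a map from a nonempty complete
metric space to itself is Lipschitz with a constant less than $1$. Then it has
exactly one fixed point, and its iterates converge to that point from every start.

\section{Joint learning as a contraction}\label{sec:main}

The hypotheses of~\cite{doshi} concern the four Jacobian blocks
\[
  G=D_sF,\qquad H=D_wF,\qquad \tilde G=D_w\tilde g,\qquad \tilde H=D_s\tilde g .
\]
The matrix $G$ need not be symmetric. We write $\|\cdot\|_{op}$ for the Euclidean
operator norm.

\begin{assumption}\label{ass:main}
There are constants $\lambda,\tilde\lambda,L,\tilde L,P,\tilde P$ such that, at
every state:
\begin{enumerate}
\item $y^\top Gy\leqslant-\lambda\|y\|_2^2$ for all $y\in\R^n$, and
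$x^\top\tilde Gx\leqslant-\tilde\lambda\|x\|_2^2$ for all $x\in\R^m$;
\item $|G_{ij}|\leqslant L$ and $|\tilde G_{k\ell}|\leqslant\tilde L$ for all
entries, $\|H\|_{op}\leqslant P$, and $\|\tilde H\|_{op}\leqslant\tilde P$.
\end{enumerate}
\end{assumption}

When $\lambda>0$, each $u_i$ is strictly concave in $s_i$, so agent $i$ has exactly
one best response $s_i^\star(w,s)$ in the compact interval $S_i$. The rate is
expressed through the constants
\begin{align*}
  a&=\sqrt{1-2\gamma\lambda+\gamma^2n^2L^2}, & W_1&=a+\gamma\tilde P,
  & W&=\max\{W_1,W_2\},\\
  \tilde a&=\sqrt{1-2\eta\tilde\lambda+\eta^2m^2\tilde L^2}, & W_2&=\tilde a+\eta P,
  & E&=\|g(\theta^0)\|_2+\|\tilde g(\theta^0)\|_2 ,
\end{align*}
and $T_0=\ln(E/\epsilon)/\ln(1/W)$. For $E>0$ and $0<W<1$, the condition $T>T_0$
says exactly that $W^TE<\epsilon$. We give it the same meaning when $E=0$ or $W=0$,
where the logarithms are undefined.

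\begin{theorem}[Convergence of \mech{}; Doshi, Ghosh, and Nath]\label{thm:main}
Let Assumption~\ref{ass:main} hold with $\lambda>\tilde P$ and $\tilde\lambda>P$,
and take
\begin{equation}\label{eq:steps}
  0<\gamma<\frac{2(\lambda-\tilde P)}{n^2L^2-\tilde P^2},
  \qquad
  0<\eta<\frac{2(\tilde\lambda-P)}{m^2\tilde L^2-P^2}.
\end{equation}
The following hold from any initial state $\theta^0\in X$.
\begin{enumerate}
\item The states $\theta^t$ converge to a state $(w^*,s^*)$ in which $s^*$ is a PSNE
at $w^*$ and $w^*$ is the only maximizer of $V(\cdot,s^*)$.
\item Whenever $\epsilon>0$ and $T>T_0$,
\[
  \|g(\theta^T)\|_2<\epsilon,\qquad
  \|\tilde g(\theta^T)\|_2<\epsilon,\qquad
  \|s^T-s^\star(\theta^T)\|_2<\frac{1+\gamma L}{\lambda}\,\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
On $\R^m\times\R^n$ use the norm
\begin{equation}\label{eq:norm}
  \|(x,y)\|_*=\frac{\|x\|_2}{\eta}+\frac{\|y\|_2}{\gamma}.
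\end{equation}
In this norm $\Phi$ is a $W$-contraction, and the length of a step is
$\|g\|_2+\|\tilde g\|_2$. This gives the limit and the rate. If an agent is at
distance $d$ from its best response, its unclipped step has length at least
$\gamma\lambda d$, and there is room at least $d$ in that direction. Hence
$d\leqslant\max\{1/\lambda,\gamma\}\,|g_i|$, which gives the best-response bound
and, at the limit, the Nash property. Appendix~\ref{app:main} supplies every detail.
\end{proof}

\begin{corollary}[Uniqueness and a sharper bound]\label{cor:extra}
Under the hypotheses of Theorem~\ref{thm:main}, the limit $\theta^*=(w^*,s^*)$ is
the only equilibrium pair, and for every $t\geqslant0$,
\[
  \|\theta^t-\theta^*\|_*\leqslant\frac{W^tE}{1-W},
  \qquad
  \|s^t-s^\star(\theta^t)\|_2\leqslant\max\{1/\lambda,\gamma\}\,W^tE .
\]
If $n\geqslant2$, the maximum equals $1/\lambda$.
\end{corollary}

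Appendix~\ref{app:extra} derives the corollary. The next example shows that the
choice of norm matters: the Euclidean argument for strongly monotone games does
not cover Theorem~\ref{thm:main}.

\begin{example}[Euclidean distances can grow]\label{ex:norm}
Take $n=2$, $m=1$, $S_i=[0,5]$, and
\[
  v_1=-5w^2+8ws_1,\qquad v_2=-5w^2-8ws_1,\qquad z_i=\tfrac12s_i^2 .
\]
Then $\tilde g=-10w$ and $F=(8w-s_1,-s_2)$. The hypotheses hold with $\lambda=L=1$,
$\tilde\lambda=\tilde L=10$, $P=8$, $\tilde P=0$, and $\gamma=\eta=0.1$, and the
equilibrium pair is the origin. One round sends $(w,s_1,s_2)=(1,4,0)$ to
$(0,4.4,0)$. The Euclidean distance to the origin rises from $\sqrt{17}\approx4.12$
to $4.4$, while the distance in $\|\cdot\|_*$ falls from $50$ to $44$.

At any state with $w=0$ we have $s^\star=0$, $g=-s$, and $\tilde g=0$. Starting
from such a state with $s\neq0$, the second bound of Corollary~\ref{cor:extra} is
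an equality at $t=0$, so the constant $1/\lambda$ cannot be lowered.
\end{example}

\section{Conclusions and future work}

The convergence theorem for \mech{} rests on two facts: a round is a contraction in
the norm set by the step sizes, and a clipped step controls the distance to a best
response. The first holds for any nonempty closed convex set of contributions, with
clipping replaced by Euclidean projection. The second uses that each agent chooses
a single number. It would be useful to have an equally direct treatment of agents
who contribute several kinds of data, and of rounds that use mini-batch gradients.

\begin{thebibliography}{99}

\bibitem{banach} S.~Banach. Sur les op\'erations dans les ensembles abstraits et
leur application aux \'equations int\'egrales. \emph{Fundamenta Mathematicae},
3:133--181, 1922.

\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and
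Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{doshi} D.~Doshi, A.~Ghosh, and S.~Nath. Incentivize contribution and learn
parameters too: Federated learning with strategic data owners. arXiv:2505.12010, 2025.

\bibitem{facchinei} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional
Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for
non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem{maleki} F.~Maleki, K.~Raghavan, and F.~Yousefian. Incentive-aware federated
averaging with performance guarantees under strategic participation.
arXiv:2603.20873, 2026.

\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y
Arcas. Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem{murhekar} A.~Murhekar, Z.~Yuan, B.~Ray Chaudhury, B.~Li, and R.~Mehta.
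Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare
maximization. In \emph{NeurIPS}, 2023.

\bibitem{pang} J.-S. Pang. A posteriori error bounds for the linearly-constrained
variational inequality problem. \emph{Mathematics of Operations Research},
12(3):474--484, 1987.

\bibitem{pham} K.~D. Pham and N.~M. Bui. Error bounds for strongly monotone and
Lipschitz continuous variational inequalities. \emph{Optimization Letters}, 2018.
doi:10.1007/s11590-017-1185-y.

\bibitem{sharma} V.~Sharma. Small-gain Nash: Certified contraction to Nash
equilibria in differentiable games. arXiv:2512.06791, 2025.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Testing Assumption~\ref{ass:main} on a coordinate vector gives
$0\leqslant\tilde P<\lambda\leqslant-G_{ii}\leqslant L$, and likewise
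$0\leqslant P<\tilde\lambda\leqslant\tilde L$.

\medskip\noindent
\textit{Step 1: one round is a contraction.}
The entry bound on $G$ gives $\|Gy\|_2\leqslant nL\|y\|_2$, so
\begin{equation}\label{eq:diagonal}
  \|(\I+\gamma G)y\|_2^2
  =\|y\|_2^2+2\gamma\,y^\top Gy+\gamma^2\|Gy\|_2^2
  \leqslant(1-2\gamma\lambda+\gamma^2n^2L^2)\|y\|_2^2 .
\end{equation}
Thus $a$ is real and $\|\I+\gamma G\|_{op}\leqslant a$. In the same way,
$\|\I+\eta\tilde G\|_{op}\leqslant\tilde a$. Let
$\Psi(w,s)=(w+\eta\tilde g,\ s+\gamma F)$ be the update before clipping. At every
state, its Jacobian $J$ satisfies, in the norm~\eqref{eq:norm},
\begin{equation}\label{eq:jacobian}
\begin{split}
  \|J(x,y)\|_*
  &=\Big\|\tfrac1\eta(\I+\eta\tilde G)x+\tilde Hy\Big\|_2
   +\Big\|Hx+\tfrac1\gamma(\I+\gamma G)y\Big\|_2\\
  &\leqslant(\tilde a+\eta P)\frac{\|x\|_2}{\eta}
   +(a+\gamma\tilde P)\frac{\|y\|_2}{\gamma}
  \;\leqslant\;W\|(x,y)\|_* .
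\end{split}
\end{equation}
Integrating along segments of the convex set $X$ shows that $\Psi$ is $W$-Lipschitz
in $\|\cdot\|_*$. Clipping does not increase the distance in any coordinate, so
$\Phi$ is $W$-Lipschitz too.

To see that $W<1$, note that~\eqref{eq:steps} gives
\[
  (1-\gamma\tilde P)^2-a^2
  =\gamma\big[2(\lambda-\tilde P)-\gamma(n^2L^2-\tilde P^2)\big]>0 .
\]
Since $\tilde P<\lambda\leqslant nL$, it also gives $\gamma<2/(nL+\tilde P)$, and
hence $\gamma\tilde P<1$. Therefore $a<1-\gamma\tilde P$, that is, $W_1<1$.
Replacing $(\gamma,n,L,\lambda,\tilde P)$ by $(\eta,m,\tilde L,\tilde\lambda,P)$
gives $W_2<1$.

\medskip\noindent
\textit{Step 2: a clipped step controls the distance to the best response.}
Fix a state $\theta=(w,s)$ and an agent $i$. Put $\varphi=u_i(w,\cdot,s_{-i})$ and
$b=s_i^\star(\theta)$, and suppose $s_i<b$. Since $b$ maximizes $\varphi$ on
$[s_i,b]$, we have $\varphi'(b)\geqslant0$. Together with
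$\varphi''=G_{ii}\leqslant-\lambda$, this gives
$\varphi'(s_i)\geqslant\lambda(b-s_i)>0$. So the step points upward, and because
$s_i^{\max}\geqslant b$,
\begin{equation}\label{eq:min}
  g_i(\theta)=\min\Big\{\varphi'(s_i),\ \frac{s_i^{\max}-s_i}{\gamma}\Big\}
  \geqslant\min\Big\{\lambda,\frac1\gamma\Big\}\,|b-s_i| .
\end{equation}
If $s_i>b$, reflecting the interval gives the same lower bound for $-g_i(\theta)$.
If $s_i=b$, the bound holds trivially for $|g_i(\theta)|$. Squaring and summing over
the agents,
\begin{equation}\label{eq:br}
  \|s-s^\star(\theta)\|_2\leqslant\max\{1/\lambda,\gamma\}\,\|g(\theta)\|_2 .
\end{equation}

\medskip\noindent
\textit{Step 3: conclusion.}
The set $X$ is closed, hence complete in $\|\cdot\|_*$. By Step~1 and Banach's
theorem, $\theta^t$ converges to the unique fixed point $\theta^*=(w^*,s^*)$ of
$\Phi$, where $g$ and $\tilde g$ vanish by~\eqref{eq:update}.
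Inequality~\eqref{eq:br} then gives $s^*=s^\star(\theta^*)$, so $s^*$ is a PSNE at
$w^*$. The function $V(\cdot,s^*)$ has negative definite Hessian $\tilde G$, so its
stationary point $w^*$ is its only maximizer. This proves Part~1.

By~\eqref{eq:update}, \eqref{eq:norm}, and Step~1, for every $T\geqslant0$,
\begin{equation}\label{eq:decay}
  \|g(\theta^T)\|_2+\|\tilde g(\theta^T)\|_2
  =\|\theta^{T+1}-\theta^T\|_*
  \leqslant W^T\|\theta^1-\theta^0\|_*=W^TE .
\end{equation}
For $T>T_0$ the right side is less than $\epsilon$, which gives the first two bounds
of Part~2. The third follows from~\eqref{eq:br}, since $\lambda\leqslant L$ implies
$\max\{1/\lambda,\gamma\}\leqslant(1+\gamma L)/\lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:extra}}\label{app:extra}

\begin{proof}
At an equilibrium pair, $\tilde g=0$ because $w$ is an unconstrained maximizer.
Each $s_i$ is a best response, so $F_i>0$ forces $s_i=s_i^{\max}$ and $F_i<0$ forces
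$s_i=s_i^{\min}$. Thus $g=0$ as well. The pair is therefore a fixed point of $\Phi$,
and so it equals $\theta^*$.

The first bound follows from~\eqref{eq:decay} and
\[
  \|\theta^t-\theta^*\|_*
  \leqslant\|\theta^t-\theta^{t+1}\|_*+W\|\theta^t-\theta^*\|_* .
\]
The second combines~\eqref{eq:br} with~\eqref{eq:decay}. Finally, for $n\geqslant2$,
Step~1 gives $\gamma<2/(nL+\tilde P)\leqslant1/L\leqslant1/\lambda$.
\end{proof}

\end{document}
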